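# Limits of Re-Clustering in Block Subgradient Kaczmarz Methods for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Block subgradient Kaczmarz methods solve the Fischer–Burmeister equations of a linear complementarity problem and may re-cluster the rows at every iteration. We study symmetric positive definite problems with condition number $\kappa$, started near a positive solution. With greedy block selection, every partition into a fixed number of blocks halves the error in $O(\kappa^2)$ unit steps. We prove that, unless P = NP, no polynomial-time rule improves this worst-case bound by more than a constant factor. This holds even if the rule picks a new block of up to 99% of the rows at every step, and even if some fixed partition into blocks of 1% of the rows needs only $O(\kappa^\varepsilon)$ steps. Here $\varepsilon>0$ is any constant, and $\kappa$ may be a large constant independent of the dimension $n$. Conversely, if $\varepsilon=o(1/\sqrt{\ln n})$ and $\kappa^\varepsilon\ge n$, a randomized algorithm finds two overlapping blocks, each omitting a constant fraction of the rows, that save an unbounded factor. A $4\times4$ example shows unconditionally that K-means can need $\Omega(\kappa^2)$ steps where another partition needs $O(1)$.

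**Keywords:** complementarity problem; Kaczmarz method; clustering algorithm; lower bound; hardness of approximation

**MSC:** 65H10; 90C33; 68Q17

## 1. Introduction

The forces and gaps at the contacts of a robotic grasp satisfy a linear complementarity problem. Ai and Li [1] solve its Fischer–Burmeister equations by block Kaczmarz steps, and they regroup the Jacobian rows by K-means at every outer iteration. Their motivation is that a suitable partition can improve conditioning. Their contraction estimates nevertheless contain the squared Frobenius condition number of the whole Jacobian. We ask whether a better clustering rule can remove this dependence whenever a good partition exists.

For linear systems, Strohmer and Vershynin [2] bounded the rate of randomized row selection by a squared condition number. Needell and Tropp [3] related block rates to row pavings. Li, Mo and Ye [4] and Jiang, Zhang and Yin [5] used clustering to build the blocks. Tu et al. [6] and Mendler-Dünner and Lucchi [7] showed that changing the blocks during the iteration can be much faster than keeping one partition. A lower bound for fixed partitions therefore says little about the method of [1].

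The closest hardness results that we know concern a single splitting or a single subset. Gu [8] proved that finding a well-conditioned similarity that block-diagonalizes a matrix is NP-hard, even within a factor polynomial in the dimension. Foster, Karloff and Thaler [9] proved hardness for sparse regression, which corresponds to choosing one block for one error vector. Bansal and Xu [10] proved hardness for choosing a well-conditioned subset of vectors under partition constraints. These results do not control a long sequence of overlapping blocks.

We prove a lower bound for all such sequences. Fix $\varepsilon,\gamma>0$ and $p\ge2$. Theorem 1 shows that it is NP-hard to distinguish two kinds of symmetric positive definite problems:

- One fixed partition into $p$ equal blocks halves the error in $O(\kappa^\varepsilon)$ steps from every start near the solution.
- From an explicit set of starts near the solution, every sequence of blocks with at most $(1-\gamma)n$ rows each needs $\Omega(\kappa^2)$ steps.

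An arbitrary partition into $p$ blocks achieves $O(\kappa^2)$, so the lower bound is tight up to a constant. Some restriction on block size is necessary, since the full block gives Newton's method. Theorem 2 shows that the exponent $\varepsilon$ cannot be lowered to $o(1/\sqrt{\ln n})$ when $\kappa^\varepsilon\ge n$ and $\gamma\le1/4000$, unless satisfiability has a randomized polynomial-time algorithm.

The reduction uses the long code [11] and the layered label cover of Dinur, Guruswami, Khot and Regev [12]. Decoding along chains follows Brandts, Wrochna and Živný [13]. Our contribution is a matrix whose singular values are graded by polynomial degree, together with a decoding that depends only on the block. Theorem 2 combines randomized semidefinite rounding, as in [14], with the partitions of unity used in overlapping Schwarz methods [15].

Section 2 gives the setting and the cited results. Section 3 proves both theorems. Section 4 presents the K-means example, and Section 5 concludes.

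## 2. Problem Description and Preliminaries

Consider the problem
$$w=Mz+q\ge0,\qquad z\ge0,\qquad w^Tz=0 .$$
Let $\Phi_i(z)=\sqrt{z_i^2+w_i^2}-z_i-w_i$, and let $J$ be the exact Jacobian of $\Phi$. A *block* is a nonempty set $\tau\subseteq[n]$, and a subscript $\tau$ selects rows. The block iteration of [1] is
$$z^{(t+1)}=z^{(t)}-d_{\tau_t}(z^{(t)}),\qquad d_\tau(z)=J_\tau(z)^\dagger\,\Phi_\tau(z). \tag{1}$$

We call the problem *normalized* if $M$ is symmetric, $M\succeq I$ and $q=-M\mathbf 1$. Its unique solution is then $z^*=\mathbf 1$, and $\Phi$ is smooth near $z^*$. We write
$$e^{(t)}=z^{(t)}-z^*,\qquad \mu=\|M\|,\qquad \kappa=\kappa_2(M)\le\mu,\qquad \rho=\frac1{400\,n\mu^4}.$$
Norms without a subscript are Euclidean or spectral. The matrix $P_\tau=M_\tau^\dagger M_\tau$ is the orthogonal projector onto $\{My:\operatorname{supp}y\subseteq\tau\}$. The vector $y|_\tau$ is $y$ with its entries outside $\tau$ set to zero.

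**Definition 1.** For a family $\mathcal B$ of blocks covering $[n]$, let $T(\mathcal B)=1/\lambda_{\min}\big(\sum_{\tau\in\mathcal B}P_\tau\big)$.

**Definition 2.** A *label cover* instance consists of a biregular bipartite graph with parts $U,U'$ and edge set $E$, an alphabet $\Sigma$, and a map $\pi_a:\Sigma\to\Sigma$ for each edge $a$. A labeling $\sigma$ satisfies $a=(u,u')$ if $\pi_a(\sigma(u))=\sigma(u')$. The *value* is the largest fraction of edges that one labeling satisfies.

**Definition 3.** Let $R$ be a finite set and $\Omega=[p]^R$, with the uniform measure. For $f:\Omega\to\mathbb R$, put $\|f\|_*^2=\mathbb Ef^2$. Let $\mathbb E_r$ average over coordinate $r$. The Hoeffding decomposition is the orthogonal sum
$$f=\sum_{S\subseteq R}f^S,\qquad f^S=\prod_{r\in S}(I-\mathbb E_r)\prod_{r\notin S}\mathbb E_r\,f .$$
The *degree* of $f\ne0$ is the largest $|S|$ with $f^S\ne0$. Put $f^{\ge k}=\sum_{|S|\ge k}f^S$. For $\pi:R\to R$, put $(\pi_*f)(\omega)=f(\omega\circ\pi)$.

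We have $(\pi'\circ\pi)_*=\pi'_*\pi_*$. The function $\pi_*(f^S)$ depends only on the coordinates in $\pi(S)$. Consequently, if $f$ has degree $d$ and $|S'|=d$, then
$$(\pi_*f)^{S'}\ne0\ \Longrightarrow\ S'=\pi(S)\text{ for some }S\text{ with }|S|=d,\ f^S\neq0. \tag{2}$$

The first lemma is the classical stable splitting lemma; see [15].

**Lemma 1.** *Let $M$ be symmetric positive definite and let $\mathcal B$ cover $[n]$.*

*(a) Suppose every $y$ is a sum of vectors $y^\tau$ supported in the blocks $\tau\in\mathcal B$, with $\sum_\tau\|My^\tau\|^2\le\Theta\|My\|^2$. Then $T(\mathcal B)\le\Theta$. In particular, $T(\mathcal B)\le\kappa^2$.*

*(b) If $\mathcal B$ is a partition, then $\sum_\tau\|M(y|_\tau)\|^2\le T(\mathcal B)\|My\|^2$.*

**Proof.** Put $x=My$. For (a),
$$\|x\|^2=\sum_\tau\langle P_\tau x,My^\tau\rangle\le\Big(\sum_\tau\|P_\tau x\|^2\Big)^{1/2}\sqrt\Theta\,\|x\|.$$
Splitting $y$ into pieces with disjoint supports gives $\Theta=\kappa^2$.

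For (b), let $W=\sum_\tau P_\tau$. Then $x=\sum_\tau P_\tau W^{-1}x$. The ranges of the $P_\tau$ form a direct sum, so $M(y|_\tau)=P_\tau W^{-1}x$. The squared norms of these vectors add up to $x^TW^{-1}x\le T(\mathcal B)\|x\|^2$. □

**Lemma 2** ([16,17]; see [13, Section 4])**.** *For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time map from Boolean formulas to label cover instances over $\Sigma$ with the following property. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

We may assume $|\Sigma|\ge2$ and $|U|=|U'|$. For the latter, use the parts $U\times U'$ and $U'\times U$, and join $(u,\bar u')$ to $(u',\bar u)$ with the map $\pi_{(u,u')}$ whenever $(u,u')\in E$. The new graph is regular. Its edges split into copies of the original instance, so the value is unchanged.

**Lemma 3** ([18]; see [19, Theorem 1.3])**.** *There is an absolute constant $B_0$ with the following property. If a multilinear polynomial of degree $d\ge1$ has nonzero coefficients on $m$ pairwise disjoint $d$-sets, then it vanishes at a uniformly random sign vector with probability at most $B_0m^{-1/(d2^{d+1})}$.*

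## 3. Lower Bound for Re-Clustering and Convergence Analysis

### 3.1. Local Behavior of the Block Step

We first compare iteration (1) with orthogonal projections.

**Lemma 4.** *For a normalized problem, let $e=z-z^*$ satisfy $\|e\|\le1/(6\mu^2)$. Then, for every block $\tau$,*
$$\|J(z)+M\|\le3\mu^2\|e\|,\qquad \|d_\tau(z)-P_\tau e\|\le21\mu^2\|e\|^2 .$$

**Proof.** Here $w=Me$, $|w_i|\le1/2$ and $z_i\ge1/2$. With $s_i=\sqrt{z_i^2+w_i^2}$ we have $0\le s_i-z_i\le w_i^2$. Hence $\|\Phi(z)+Me\|\le\mu^2\|e\|^2$. Moreover,
$$J+M=\operatorname{diag}(z_i/s_i-1)+\operatorname{diag}(w_i/s_i)M,$$
where $|z_i/s_i-1|\le|w_i|$ and $|w_i/s_i|\le2|w_i|$. Thus $\|J+M\|\le\zeta:=3\mu^2\|e\|\le1/2$. It follows that $\|\Phi-Je\|\le2\zeta\|e\|$ and $\|J_\tau^\dagger\|\le2$.

Let $\tilde P=J_\tau^\dagger J_\tau$. Then $\|d_\tau-\tilde Pe\|\le4\zeta\|e\|$. Since $\|M_\tau^\dagger\|\le1$, the identity
$$(I-\tilde P)P_\tau=(I-\tilde P)(M+J)_\tau^T(M_\tau^\dagger)^T$$
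gives $\|(I-\tilde P)P_\tau\|\le\zeta$. In the same way, $\|(I-P_\tau)\tilde P\|\le2\zeta$. Therefore $\|P_\tau-\tilde P\|\le3\zeta$, and $\|d_\tau-P_\tau e\|\le7\zeta\|e\|$. □

**Lemma 5.** *Consider a normalized problem with $0<\|e^{(0)}\|\le\rho$.*

*(a) Let $\mathcal B$ be a cover by $p\le n$ blocks. If each step uses a block of $\mathcal B$ with the largest $\|d_\tau\|$, then*
$$\|e^{(t+1)}\|\le\Big(1-\frac1{16pT(\mathcal B)}\Big)\|e^{(t)}\|.$$

*(b) For any sequence of blocks, define $x^{(0)}=e^{(0)}$ and $x^{(t+1)}=(I-P_{\tau_t})x^{(t)}$. Then $\|e^{(t)}-x^{(t)}\|\le0.21\|e^{(0)}\|$ for all $t\le\kappa^2$.*

*(c) Let $g\neq0$ and $C\ge1$. Suppose that $\|P_\tau g\|^2\le C\kappa^{-2}\|g\|^2$ for every block used, and that*
$$\langle g,e^{(0)}\rangle\ge\tfrac78\|g\|\,\|e^{(0)}\|. \tag{3}$$
*Then $\|x^{(t)}\|\ge\frac34\|e^{(0)}\|$ and $\|e^{(t)}\|>\frac12\|e^{(0)}\|$ for all $t\le\kappa^2/(64C)$.*

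**Proof.** (a) Write $T=T(\mathcal B)$, so that $1\le pT\le n\mu^2$. For $\|e\|\le\rho$, the number $\theta=21\mu^2\|e\|$ is at most $1/(16pT)$. Some block has $\|P_\tau e\|\ge(pT)^{-1/2}\|e\|$. By Lemma 4, the chosen block has
$$\|P_\tau e\|\ge\big((pT)^{-1/2}-2\theta\big)\|e\|\ge\tfrac12(pT)^{-1/2}\|e\|.$$
The next error therefore has norm at most $(1-1/(8pT)+\theta)\|e\|$.

(b) While $\|e^{(t)}\|\le2\|e^{(0)}\|$, Lemma 4 shows that each step increases $\|e^{(t)}-x^{(t)}\|$ by at most $84\mu^2\|e^{(0)}\|^2$. Over at most $\kappa^2\le\mu^2$ steps, the total is at most $0.21\|e^{(0)}\|$. Since $\|x^{(t)}\|\le\|e^{(0)}\|$, the condition $\|e^{(t)}\|\le2\|e^{(0)}\|$ persists by induction.

(c) By Pythagoras, $\sum_s\|P_{\tau_s}x^{(s)}\|^2\le\|e^{(0)}\|^2$. Hence
$$\langle g,x^{(0)}-x^{(t)}\rangle=\sum_{s<t}\langle P_{\tau_s}g,P_{\tau_s}x^{(s)}\rangle\le\frac{\sqrt{Ct}}{\kappa}\|g\|\,\|e^{(0)}\|\le\frac18\|g\|\,\|e^{(0)}\|.$$
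Now apply (3) and (b). □

By (a) and Lemma 1, every partition into $p$ blocks halves the error within $13p\kappa^2$ steps. By (c), a matching lower bound follows if one direction $g$ is nearly orthogonal to the row spaces of all admissible blocks.

### 3.2. Construction and Analysis of the Hard Problems

The next lemma attaches a short list of coordinates to every dense subset of $\Omega$.

**Lemma 6.** *For $p,k\ge2$ and $\beta>0$ there is an integer $D\ge1$, independent of $R$, with the following property. Every $Z\subseteq\Omega$ with $|Z|\ge\beta|\Omega|$ has a list $I(Z)\subseteq R$ of size at most $D$ such that, whenever $f$ vanishes on $Z$ and has degree $d\in\{1,\dots,k-1\}$, every $d$-set $S$ with $f^S\ne0$ meets $I(Z)$.*

**Proof.** Fix $d$. The functions of degree at most $d$ that vanish on $Z$ form a linear space. Let $\mathcal F_d$ be the family of $d$-sets $S$ such that $f^S\neq0$ for some $f$ in this space. A real vector space is not a finite union of proper subspaces. So a single $f$ in the space has $f^S\ne0$ for all $S\in\mathcal F_d$.

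Suppose $S_1,\dots,S_m\in\mathcal F_d$ are disjoint. Take independent uniform points $\omega^+,\omega^-\in\Omega$ and independent uniform signs $\xi_r$. Let $\omega^\xi$ take coordinate $r$ from $\omega^+$ if $\xi_r=1$, and from $\omega^-$ otherwise. Then $\omega^\xi$ is uniform.

For fixed $\omega^\pm$, the map $\xi\mapsto f(\omega^\xi)$ is a multilinear polynomial of degree at most $d$. Its coefficient on $S_j$ is
$$\alpha_j=\mathbb E_\xi\Big[f^{S_j}(\omega^\xi)\prod_{r\in S_j}\xi_r\Big],$$
because every other nonzero component of $f$ ignores a coordinate of $S_j$. The average of $\alpha_j$ over $\omega^-$ is $2^{-d}f^{S_j}(\omega^+)$. Thus $\alpha_j$ is a nonzero function of the $2d$ variables $\omega_r^\pm$ with $r\in S_j$.

The events $\alpha_j\ne0$ are therefore independent, and each has probability at least $p^{-2d}$. Chebyshev's inequality and Lemma 3 give
$$\beta\le\Pr(f=0)\le\frac{4p^{2d}}m+B_0\Big(\frac m{2p^{2d}}\Big)^{-1/(d2^{d+1})}.$$
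This bounds $m$ in terms of $p,d,\beta$. The union of a maximal disjoint subfamily of $\mathcal F_d$ thus has bounded size, and it meets every member of $\mathcal F_d$. Let $I(Z)$ be the union of these sets over $1\le d<k$. □

**Parameters.** Fix $\varepsilon\in(0,1]$, $\gamma\in(0,1)$ and $p\ge2$. Put
$$k=\lceil2/\varepsilon\rceil,\qquad L=\lceil4k^2/\gamma\rceil,\qquad \delta=\frac{\gamma}{8(L+1)^2D^2},$$
where $D$ comes from Lemma 6 with $\beta=\gamma/2$. Take a label cover instance from Lemma 2 for this $\delta$. Let $R=\Sigma^L$ and $\Omega=[p]^R$. The sizes of $R$ and $\Omega$ depend only on $\varepsilon,\gamma,p$, and $|R|\ge k$.

**Layers and chains.** Let $V$ be the disjoint union of the equally large layers $V_i=(U')^i\times U^{L-i}$, $0\le i\le L$. A *chain* is a tuple $c=(a_1,\dots,a_L)\in E^L$ with $a_j=(u_j,u_j')$. Its vertices are
$$c_i=(u_1',\dots,u_i',u_{i+1},\dots,u_L)\in V_i .$$
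For a uniform chain, $c_i$ is uniform in $V_i$. For $i\le j$, the map $\pi^c_{ij}:R\to R$ applies $\pi_{a_s}$ in the positions $i<s\le j$ and fixes the other positions. Thus $\pi^c_{jl}\circ\pi^c_{ij}=\pi^c_{il}$.

**The quadratic form.** Rows are indexed by $V\times\Omega$, so $n=|V||\Omega|$. A vector $y\in\mathbb R^n$ is a family of functions $y_v:\Omega\to\mathbb R$. Let $\omega^\circ=(1,\dots,1)$, and note that $\omega^\circ\circ\pi=\omega^\circ$ for every $\pi$. For an integer $\lambda\ge2$, define
$$\begin{aligned}
H(f)&=\sum_{S\subseteq R}\lambda^{\min(|S|,k)}\|f^S\|_*^2,\\
\ell(y)&=\mathbb E_{v\in V_0}\,y_v(\omega^\circ),\\
F(y)&=\mathbb E_c\sum_{i=1}^L\big\|(\pi^c_{i-1,i})_*y_{c_{i-1}}-y_{c_i}\big\|_*^2+\mathbb E_{v\in V_0}\big(y_v(\omega^\circ)-\ell(y)\big)^2,\\
Q(y)&=\mathbb E_{v\in V}H(y_v)+\lambda^kF(y)/N,\qquad N=5(L+1)|\Omega|.
\end{aligned}$$
Let $G$ be the symmetric matrix with $Q(y)=y^TGy/n$. It is rational and can be computed in time polynomial in the instance size and $\log\lambda$.

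**Lemma 7.** *We have $\lambda_{\min}(G)=1$ and $\lambda^k\le\lambda_{\max}(G)\le2\lambda^k$. If the label cover instance has value $1$, then there is a partition into $p$ blocks $\tau_b$ of size $n/p$ such that*
$$\sum_{b=1}^pQ(y|_{\tau_b})\le\lambda Q(y)\quad\text{for all }y.$$

**Proof.** Write $\|y\|_*^2=\mathbb E_v\|y_v\|_*^2=\|y\|^2/n$. Since $\max_\omega f(\omega)^2\le|\Omega|\|f\|_*^2$, the two terms of $F$ are at most $4(L+1)|\Omega|\|y\|_*^2$ and $(L+1)|\Omega|\|y\|_*^2$. Hence
$$\|y\|_*^2\le Q(y)\le2\lambda^k\|y\|_*^2 .$$
Also $Q(\mathbf 1)=1$, and $Q(y)\ge\lambda^k\|y\|_*^2$ if $y_v=y_v^{\ge k}$ for all $v$. This proves the eigenvalue bounds.

Apply a satisfying labeling to each entry of a vertex of $V$. This gives $\sigma:V\to R$ with $\pi_{ij}^c(\sigma(c_i))=\sigma(c_j)$ for every chain. Put
$$\tau_b=\{(v,\omega):\omega_{\sigma(v)}=b\}.$$
Let $\iota_{r,b}$ be the indicator of $\omega_r=b$. Then $\pi_*(\iota_{r,b}f)=\iota_{\pi(r),b}\,\pi_*f$. So restricting $y$ to $\tau_b$ multiplies each difference in the first term of $F$ by $\iota_{\sigma(c_i),b}$. All points $(v,\omega^\circ)$ lie in $\tau_1$. Therefore $\sum_bF(y|_{\tau_b})=F(y)$.

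For $r\in R$, define
$$H_r(f)=\sum_S\lambda^{\min(|S\setminus\{r\}|,k)}\|f^S\|_*^2 .$$
Then $H_r\le H\le\lambda H_r$. Moreover, $H_r(f)$ is the average over $b$ of the analogue of $H$ on $[p]^{R\setminus\{r\}}$, evaluated at the slice $f|_{\omega_r=b}$. Hence $\sum_bH_r(\iota_{r,b}f)=H_r(f)$, and so $\sum_bH(\iota_{r,b}f)\le\lambda H(f)$. Apply this with $r=\sigma(v)$ and average over $v$. □

**Lemma 8.** *There is a constant $C_1=C_1(\varepsilon,\gamma,p)$ with the following property. If the label cover instance has value at most $\delta$, then every $y$ supported in a block $\tau$ with $|\tau|\le(1-\gamma)n$ satisfies*
$$\ell(y)^2\le C_1\lambda^{-k}Q(y).$$

**Proof.** Let $Z_v=\{\omega:(v,\omega)\notin\tau\}$. Call $v$ *good* if $|Z_v|\ge\gamma|\Omega|/2$. For good $v$, put $I_v=I(Z_v)$. These lists depend on $\tau$ but not on $y$.

*Step 1: many chains have many good vertices and no matching lists.* The sets $Z_v$ have average density at least $\gamma$, so at least a fraction $\gamma/2$ of the vertices are good. With probability at least $\gamma/4$, a random chain therefore has at least $(L+1)\gamma/4\ge k^2$ good vertices.

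Say that $i<j$ *match* in $c$ if $c_i$ and $c_j$ are good and $\pi^c_{ij}(I_{c_i})\cap I_{c_j}\neq\emptyset$. Choose $\sigma(v)$ uniformly from $I_v$, independently for all $v$. Choose it arbitrarily where the list is empty or undefined. Then
$$\Pr_{c,\sigma}\big[\pi^c_{ij}(\sigma(c_i))=\sigma(c_j)\big]\ge D^{-2}\Pr_c[i,j\text{ match}].$$

Now fix $\sigma$ and all edges of $c$ except $a_j$. The $j$th entry of $\sigma(c_i)$ is a function of $u_j$, and the $j$th entry of $\sigma(c_j)$ is a function of $u_j'$. These two functions form a labeling of the original instance, and the event on the left implies that it satisfies $a_j$. The left side is thus at most $\delta$.

By a union bound, some pair matches with probability at most $(L+1)^2D^2\delta=\gamma/8$. So at least a fraction $\gamma/8$ of the chains have at least $k^2$ good vertices and no matching pair. Call these chains *rigid*.

*Step 2: a rigid chain forces a zero.* Let $c$ be rigid, and let $f_0,\dots,f_L$ be functions such that $f_i$ vanishes on $Z_{c_i}$. Put
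$$\Delta_c(f_0,\dots,f_L)=\sum_{i=0}^L\|f_i^{\ge k}\|_*^2+\sum_{i=1}^L\|(\pi^c_{i-1,i})_*f_{i-1}-f_i\|_*^2 .$$
We claim that $\Delta_c=0$ implies $f_0(\omega^\circ)=0$.

Suppose instead that $\Delta_c=0$ and $f_0(\omega^\circ)\ne0$. Then $f_j=(\pi_{ij}^c)_*f_i$ for $i\le j$, and all $f_i$ take the same nonzero value at $\omega^\circ$. At a good vertex, $f_i$ also has a zero, so its degree lies in $\{1,\dots,k-1\}$. There are at least $k^2$ good vertices. Hence, for some $d$, there are good positions $i_1<\dots<i_{d+1}$ at which the degree equals $d$.

Choose a $d$-set $S_{d+1}$ with $f_{i_{d+1}}^{S_{d+1}}\ne0$. Repeated use of (2) gives $d$-sets $S_d,\dots,S_1$ with
$$f_{i_s}^{S_s}\ne0,\qquad S_s=\pi^c_{i_1i_s}(S_1).$$
By Lemma 6, for each $s$ some $r_s\in S_1$ satisfies $\pi^c_{i_1i_s}(r_s)\in I_{c_{i_s}}$. Since $|S_1|=d$, we have $r_s=r_{s'}$ for some $s<s'$. Then $i_s$ and $i_{s'}$ match, a contradiction. This proves the claim.

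*Step 3: a uniform inequality.* On a finite-dimensional space, a linear functional that vanishes on the kernel of a positive semidefinite form is bounded by that form. Hence, for the functions in Step 2,
$$f_0(\omega^\circ)^2\le C_0\,\Delta_c(f_0,\dots,f_L).$$
The best constant depends only on the subsets $Z_{c_0},\dots,Z_{c_L}$ of $\Omega$ and on the $L$ maps $\pi^c_{i-1,i}$. The number of such configurations is finite and depends only on $\varepsilon,\gamma,p$. So one constant $C_0\ge1$ works for all rigid chains of all instances, independently of $n$ and $\lambda$.

Take $f_i=y_{c_i}$. For every rigid chain,
$$\ell(y)^2\le2C_0\big[\Delta_c+(y_{c_0}(\omega^\circ)-\ell(y))^2\big].$$
The bracket is nonnegative for every chain. Averaging gives
$$\frac\gamma8\,\ell(y)^2\le2C_0\Big[(L+1)\,\mathbb E_v\|y_v^{\ge k}\|_*^2+F(y)\Big]\le2C_0N\lambda^{-k}Q(y).$$
Take $C_1=16C_0N/\gamma$. □

These lemmas give the main result.

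**Theorem 1.** *Fix $\varepsilon\in(0,1]$, $\gamma\in(0,1)$ and an integer $p\ge2$. There are an integer $C$ and a polynomial-time algorithm with the following properties. The input is a Boolean formula and an integer $K\ge1$ in binary. The output is a rational normalized problem with $K\le\kappa\le CK$, together with a rational vector $g\ne0$.*

*(i) If the formula is satisfiable, there is a partition $\mathcal B$ into $p$ blocks of size $n/p$ with $T(\mathcal B)\le1000\kappa^\varepsilon$. From every start with $\|e^{(0)}\|\le\rho$, the rule of Lemma 5(a) halves the error in $O(p\kappa^\varepsilon)$ steps.*

*(ii) If the formula is unsatisfiable, then*
$$\|P_\tau g\|^2\le C\kappa^{-2}\|g\|^2\qquad\text{whenever }|\tau|\le(1-\gamma)n .$$
*From every start satisfying (3) and $0<\|e^{(0)}\|\le\rho$, no sequence of at most $\kappa^2/(64C)$ such blocks halves the error.*

**Proof.** Let $\lambda$ be the least integer with $\lambda^k\ge100K^2$. Let $j_0$ be the least integer with $4^{j_0}\ge2\lambda^k$. Define
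$$M=\frac52\sum_{j=0}^{j_0}2^jG(G+4^jI)^{-1},\qquad q=-M\mathbf 1.$$
This rational symmetric matrix is computable in polynomial time.

An eigenvalue $s^2$ of $G$, with $1\le s\le2^{j_0}$, gives the eigenvalue $\frac52\sum_j2^js^2/(s^2+4^j)$ of $M$. The term with $2^j\le s<2^{j+1}$ shows that this is at least $s$. The bound $\min(2^j,s^2/2^j)$ on each summand shows that it is at most $10s$. Therefore
$$M\succeq I,\qquad G\preceq M^2\preceq100G,\qquad \lambda^k/100\le\kappa^2\le200\lambda^k .$$
Since $100K^2\le\lambda^k\le2^k\cdot100K^2$, we have $K\le\kappa\le CK$ for a large enough $C$.

In the satisfiable case, Lemmas 7 and 1 give
$$T(\mathcal B)\le100\lambda\le100(100\kappa^2)^{1/k}\le1000\kappa^\varepsilon .$$
Lemma 5(a) completes (i).

Define $g$ by $\langle g,My\rangle=\ell(y)$ for all $y$. We have $\ell(\mathbf 1)=1$ and $\|M\mathbf 1\|^2\le100n$, so $\|g\|^2\ge1/(100n)$. In the unsatisfiable case, let $|\tau|\le(1-\gamma)n$ and let $y$ be supported in $\tau$. Lemma 8 gives
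$$\langle g,My\rangle^2\le C_1\lambda^{-k}\|My\|^2/n .$$
Maximizing over such $y$ yields
$$\|P_\tau g\|^2\le\frac{C_1}{n\lambda^k}\le\frac{20000\,C_1}{\kappa^2}\|g\|^2 .$$
Enlarge $C$ if necessary and apply Lemma 5(c). □

**Corollary 1.** *Fix $\varepsilon,\gamma,p,C$ as in Theorem 1, and fix $K$. Consider the rational normalized problems with $K\le\kappa\le CK$ that have a partition as in (i). Suppose that, for every such problem and every rational start with $0<\|e^{(0)}\|\le\rho$, a polynomial-time algorithm outputs at most $K^2/(64C)$ blocks, each with at most $(1-\gamma)n$ rows, for which (1) halves the error. Then P = NP.*

**Proof.** Given a formula, construct $M$ and $g$. Run the algorithm, within its time bound, from a start whose error is a sufficiently small positive rational multiple of $g$. Check the number and sizes of the blocks that it returns. Compute the vectors $x^{(t)}$ of Lemma 5(b) in exact rational arithmetic, and accept if the last one has norm less than $\frac34\|e^{(0)}\|$.

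For a satisfiable formula, this norm is at most $0.71\|e^{(0)}\|$ by Lemma 5(b). For an unsatisfiable formula, Lemma 5(c) rules out acceptance. □

The algorithm in Corollary 1 sees the whole problem and may simulate the iteration. The corollary therefore covers any polynomial-time re-clustering combined with any polynomial-time greedy selection, provided the blocks respect the size bound. It holds for every fixed $K$, however large, and $K^2/(64C)\ge\kappa^2/(64C^3)$.

The multi-step variant in [1, Algorithm 2] adds several corrections computed at the same point, so it is not of the form (1). For this variant we obtain a weaker bound. In case (ii), Lemma 4 gives
$$|\langle g,d_\tau(z)\rangle|\le4\sqrt C\,\kappa^{-1}\|g\|\,\|e^{(0)}\|\qquad\text{whenever }\|z-z^*\|\le2\|e^{(0)}\| .$$
If its outer iterates stay in this ball, the variant needs at least $\kappa/(11\sqrt C)$ block corrections to halve the error.

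### 3.3. What Overlapping Blocks Can Still Achieve

Theorem 1 fixes $\varepsilon$. If the hidden partition is much better than that, it can be exploited without being found. Algorithm 1 returns two overlapping blocks, which a re-clustering method can use by switching between two partitions. It groups the rows through the entrywise product $\Gamma=M^2\circ M^{-2}$, which satisfies
$$x^T\Gamma x=\|M\operatorname{diag}(x)M^{-1}\|_F^2 . \tag{4}$$

---

**Algorithm 1** Two overlapping blocks

**Require:** A rational symmetric positive definite $M$ of order $n\ge2$, and a rational $\bar T\ge1$.

1. Find a rational $Y\succeq0$ with $Y_{ii}\le1$, $\ \sum_{i,j}(Y_{ii}+Y_{jj}-2Y_{ij})\ge n^2/2$ and $\langle\Gamma,Y\rangle\le n\bar T$.
2. Find rational vectors $y_1,\dots,y_n$ with $Y/2\preceq\sum_ly_ly_l^T\preceq Y$.
3. Let $h$ be the least positive integer with $2^{h^2}\ge(8000n)^2$.
4. Draw independent uniform signs $\xi_l$ and put $x=\sum_l\xi_ly_l$. Let $x_-$ be the $\lceil n/4000\rceil$th smallest entry of $x$, and let $x_+$ be the $\lceil n/4000\rceil$th largest.
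5. Repeat Step 4 until $x_+-x_-\ge1/4$, $\|x\|_\infty\le h$ and $x^T\Gamma x\le4000n\bar T$.
6. Return $\tau_1=\{i:x_i>x_-\}$ and $\tau_2=\{i:x_i<x_+\}$.

---

**Theorem 2.** *Suppose that some partition $\mathcal B$ into blocks of at most $n/2$ rows has $T(\mathcal B)\le\bar T$. Then Algorithm 1 runs in expected polynomial time. Its two blocks cover $[n]$, each has at most $(1-1/4000)n$ rows, and*
$$T(\{\tau_1,\tau_2\})\le25\,\kappa^{\,2-c_0/(\sqrt{\ln n}\,\ln(n\bar T))},$$
*where $c_0>0$ is an absolute constant.*

**Proof.** *Steps 1 and 2.* Let $Y_0=\sum_{\tau\in\mathcal B}\mathbf 1|_\tau\,(\mathbf 1|_\tau)^T$. Lemma 1(b) and (4) give $\langle\Gamma,Y_0\rangle\le n\bar T$. The diagonal entries of $Y_0$ equal $1$, and its pair sum in Step 1 is at least $n^2$.

Since $\operatorname{tr}\Gamma\ge n$, the matrix $\frac34Y_0+I/(8\operatorname{tr}\Gamma)$ is strictly feasible, with margins of polynomial bit length. The feasible set is bounded, so the ellipsoid method [20] performs Step 1 in polynomial time. Step 2 follows from a rational $LDL^T$ factorization by approximating the square roots of the pivots.

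*Steps 4 and 5.* The variances of the differences $x_i-x_j$ are at most $4$, and their average is at least $1/4$. So at least a fraction $1/32$ of them are at least $1/8$. The fourth moment of a sum of independent signs with real weights is at most three times its squared variance. By the Paley–Zygmund inequality, each of these pairs has $|x_i-x_j|\ge1/4$ with probability at least $1/12$.

The expected fraction of pairs at distance at least $1/4$ is therefore at least $1/384$. With probability at least $1/768$, the actual fraction is at least $1/768$. In that event $x_+-x_-\ge1/4$, because fewer than a fraction $1/1000$ of the pairs have an entry outside $[x_-,x_+]$.

By Hoeffding's and Markov's inequalities, each of the other two tests fails with probability at most $1/4000$. Each trial thus succeeds with probability at least $1/1300$. The claims on covering and block size follow from the definitions of $x_\pm$.

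*The rate.* Put $X=\operatorname{diag}(x/h)$ and $\hat X=MXM^{-1}$. By (4), $\|\hat X\|\le b:=64\sqrt{n\bar T}$.

Consider the ramp on $[-1,1]$ that is $0$ up to $x_-/h$, is $1$ from $x_+/h$ on, and is linear in between. It is $4h$-Lipschitz. By Jackson's theorem [21], some polynomial of degree $d=O(h)$ approximates it within $1/8$. Adding $1/8$ and multiplying by $4/5$ gives a polynomial $\psi:[-1,1]\to[0,1]$ with
$$\psi\le\tfrac15\text{ on }[-1,x_-/h],\qquad\psi\ge\tfrac45\text{ on }[x_+/h,1].$$
The Chebyshev coefficients of $\psi$ are at most $2$ in absolute value. By the three-term recurrence, the $j$th Chebyshev polynomial of $\hat X$ has norm at most $(3b)^j$. Hence
$$\|\psi(\hat X)\|+\|I-\psi(\hat X)\|\le1+4(d+1)(3b)^d\le\exp(\Xi)$$
for some $\Xi\ge1$ with $\Xi=O(\sqrt{\ln n}\,\ln(n\bar T))$.

Put
$$m=\Big\lfloor\frac{\ln\kappa}{2\Xi}\Big\rfloor,\qquad\chi=\sum_{j>m/2}\binom mj\psi^j(1-\psi)^{m-j}.$$
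Then $\|\chi(\hat X)\|\le\exp(\Xi m)\le\sqrt\kappa$. By Hoeffding's inequality, $\chi$ is within $\exp(-m/6)$ of $0$ on $[-1,x_-/h]$, and within $\exp(-m/6)$ of $1$ on $[x_+/h,1]$.

Let $\Lambda$ be the diagonal matrix with entries $0$ outside $\tau_1$, $1$ outside $\tau_2$, and $\chi(x_i/h)$ elsewhere. Then $\|\Lambda-\chi(X)\|\le\exp(-m/6)$, so
$$\|M\Lambda M^{-1}\|\le\sqrt\kappa+\kappa\exp(-m/6)\le3\kappa^{1-1/(12\Xi)} .$$
It follows that $\|M(I-\Lambda)M^{-1}\|\le4\kappa^{1-1/(12\Xi)}$. The vectors $\Lambda y$ and $(I-\Lambda)y$ are supported in $\tau_1$ and $\tau_2$. Lemma 1(a) gives $T(\{\tau_1,\tau_2\})\le25\kappa^{2-1/(6\Xi)}$. □

We can now compare the two theorems. If $\bar T=O(\kappa^\varepsilon)$ and $\kappa^\varepsilon\ge n$, Theorem 2 gives
$$T(\{\tau_1,\tau_2\})\le25\kappa^2\exp\Big(-\Omega\Big(\frac1{\varepsilon\sqrt{\ln n}}\Big)\Big).$$
For normalized problems, Lemma 5(a) turns this into a bound on the number of steps. In case (ii) of Theorem 1 with $\gamma\le1/4000$, any two such blocks have $T\ge\kappa^2/(2C)$. A version of Theorem 1 with $\varepsilon=o(1/\sqrt{\ln n})$, $\kappa^\varepsilon\ge n$ and fixed $C$ would therefore give a randomized polynomial-time algorithm for satisfiability.

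## 4. An Explicit Example for K-Means

For K-means itself, no complexity assumption is needed. For $s>0$, consider the normalized problem with
$$M=A\otimes B,\qquad A=\begin{bmatrix}1+s&-s\\-s&1+s\end{bmatrix},\qquad B=\begin{bmatrix}3&2\\2&3\end{bmatrix}.$$
Here $\kappa=5(1+2s)$. Put $\alpha=(1+s)^2+s^2$, so that $\alpha\ge\kappa^2/50$. The rows of $M$ are $A_i\otimes B_j$, and
$$\|A_i\|^2=\alpha,\qquad\langle A_1,A_2\rangle=1-\alpha,\qquad\|B_j\|^2=13,\qquad\langle B_1,B_2\rangle=12 .$$

**The K-means partition.** Rows with the same $i$ have squared distance $2\alpha$. Rows with different $i$ have squared distance at least $26\alpha$. Grouping by $i$ therefore has two-cluster K-means cost $2\alpha$, while every other grouping costs at least $13\alpha$.

The square root of each cost is 1-Lipschitz in the Frobenius norm of the data. If $\|e^{(0)}\|\le\rho$, Lemmas 4 and 5(b) give $\|J(z^{(t)})+M\|_F<0.02$ for $t\le\kappa^2$. Exact K-means with two clusters thus groups by $i$ at each of these iterations.

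For $g=\mathbf 1$, both resulting blocks satisfy
$$\frac{\|P_\tau g\|^2}{\|g\|^2}=\frac1{2\alpha}\le\frac{25}{\kappa^2}.$$
By Lemma 5(c), every rule for selecting between them needs more than $\kappa^2/1600$ steps to halve a nonzero error that satisfies (3).

**A better partition.** Grouping by $j$ gives the row spaces $\mathbb R^2\otimes B_j$. Their principal angles have cosine $12/13$, so $T=13$. By Lemma 5(a), this partition contracts the error by the factor $1-1/416$ at every step, for every $s$.

K-means fails here because it separates the nearly antiparallel rows that cause the ill-conditioning.

## 5. Conclusions

Unless P = NP, no efficient rule with blocks of at most $(1-\gamma)n$ rows improves the local worst-case $O(\kappa^2)$ step count of iteration (1) by more than a constant factor. This remains true when the rule re-clusters at every step and a fixed partition with $O(\kappa^\varepsilon)$ steps is known to exist. Overlapping blocks do save an unbounded factor when $\varepsilon=o(1/\sqrt{\ln n})$ and $\kappa^\varepsilon\ge n$.

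These are worst-case statements, and the constant $C$ in Theorem 1 is very large. The hard matrices are symmetric positive definite, like a compliance matrix with the grasped object held fixed, but we do not claim that they arise from a physical hand. The lower bound does not cover momentum or Krylov acceleration. For the multi-step variant with frozen residuals, we proved only an $\Omega(\kappa)$ bound under a boundedness assumption. The range of $\varepsilon$ between a constant and $1/\sqrt{\ln n}$ remains open.
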